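# Semismooth Newton methods without a norm gap for operator equations with a nondegenerate interface

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superposition operators are in general semismooth only from $L^q$ to $L^p$ with $q>p$. We bridge this gap by a smoothing step that does not use the equation: it consists of local averages and a pointwise projection. We assume that the nonlinearity has two smooth branches. We also assume that the solution has a Hölder continuity property and switches between the branches with nonzero one-sided slopes, up to a remainder of order $1+\alpha$. On a domain in $\mathbb R^n$ we then prove a semismoothness estimate from $L^p$ to $L^p$ of order $\beta=\alpha/(p+p\alpha+n)$, and we show that this order is optimal. At regular solutions, the resulting Newton method converges locally with q-order $1+\beta$ and solves only linear equations. For elastoplasticity with linear hardening, a safeguarded version converges globally. For its Dirichlet problem on a smooth domain, with Hölder continuous load and strain and an interior interface, we derive the assumption on the solution from a qualitative flatness condition. This rests on an $\varepsilon$-regularity theorem for the elastic–plastic interface. The loads covered form a set that is open in $C^{0,s}$ and dense in $H^{-1}$.

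**Key words.** semismooth Newton methods, norm gap, smoothing steps, elastoplasticity, free boundary regularity

**AMS subject classifications.** 49M15, 65J15, 47H30, 74C05, 35R35

## 1. Introduction

Let $\psi:\mathbb R^m\to\mathbb R^l$ be Lipschitz continuous and semismooth. Ulbrich [19] proved that $v\mapsto\psi(v)$ is semismooth from $L^q$ to $L^p$ if $q>p$, and that this can fail for $q=p$. His Newton method returns from the weaker to the stronger norm by a smoothing step. The constructions of this step in [12, 19], and the reformulation in [9] that avoids it, need an equation that consists of a pointwise term and an operator that raises integrability.

This structure is missing when $\psi$ acts on the highest derivatives. The standard example is a load step of elastoplasticity,
$$-\operatorname{div}\psi(Du)=f,\tag{1.1}$$
where $Du$ is the strain. Superlinear convergence has been proved after discretization [18], after regularization [10], and under additional integrability assumptions on the iterates [7]. For related variational problems, Bartels and Kaltenbach [2] note that the norm gap leaves superlinear convergence in function space unclear.

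We consider equations of the form
$$\Psi(y):=T\psi(F(y))+G(y)=0.\tag{1.2}$$
Here $Y,Y_1$ are Banach spaces, $F:Y\to L^p(\Omega)^m$ and $G:Y\to Y_1$ are smooth, and $T\in\mathcal L(L^p(\Omega)^l,Y_1)$. No compactness or locality is required of these operators. We seek a method that is Newton-like in the sense of [19], so nonlinear operator equations are not allowed as subproblems.

We obtain the smoothing from the regularity of $\bar v=F(\bar y)$, where $\bar y$ is the solution. Suppose that $\psi$ has two smooth branches and that $\bar v$ passes between them along a nondegenerate interface (Assumptions 2.1 and 2.2). From any $v$ with $\|v-\bar v\|_p=O(\varepsilon)$, an explicit filter computes a point $z$ and a pointwise Jacobian $M$ of $\psi$ at $z$ such that
$$\|\psi(\bar v)-\psi(z)-M(\bar v-z)\|_p=O(\varepsilon^{1+\beta}),\qquad\beta>0.\tag{1.3}$$
The same norm measures the error and the remainder. At a regular solution, linearizing at $z$ therefore gives q-order $1+\beta$.

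The difficulty is that $\bar v$ typically has a kink exactly on the interface. An ordinary mollifier then shifts the interface by an amount proportional to its width. We use averaged linear extrapolation instead. It preserves the sign of every increasing, positively homogeneous function of one variable, whatever its two slopes are.

Our second main result concerns the interface assumption. For the system (1.1) with Hölder continuous load, we prove that sufficient closeness to a flat nondegenerate profile on one small interior ball implies the required expansion near its center. For the Dirichlet problem on a smooth domain, this gives global and superlinear convergence for a set of loads that is open in $C^{0,s}$ and dense in $H^{-1}$.

Several ingredients have predecessors. Mollification of Newton iterates goes back to Nash and Moser; see [15] and, for numerical methods, [11]. Extrapolated kernels are used against boundary bias in statistics [16], and our choice of scale is in the spirit of Lepskii's rule [13]. Interface regularity for related scalar two-phase equations was studied in [1, 3]. Much less is known for systems; see the discussion in [5]. Our regularity proof follows the blow-up method of partial regularity theory [6] and uses no maximum principle.

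Section 2 states the assumptions and Section 3 defines the filter. In Section 4 we prove (1.3) and its sharpness. Section 5 treats the Newton method, and Section 6 the interface.

**Notations.** The domain $\Omega\subset\mathbb R^n$ is bounded and Lipschitz, $1\le p<\infty$, and $\|\cdot\|_p$ is the norm of $L^p(\Omega)$. We write $t_\pm=\max\{\pm t,0\}$, $B_r=B_r(0)$, and $|A|$ for the measure of a set $A$. The letters $c,C$ denote generic positive constants.

## 2. Assumptions

**Assumption 2.1.** The maps $\psi:\mathbb R^m\to\mathbb R^l$, $g:\mathbb R^m\to\mathbb R$ and $\kappa:\mathbb R^m\to\mathbb R^{m'}$ are Lipschitz continuous. Put $\Sigma^\pm=\{\pm g\ge0\}$ and $\Sigma=\{g=0\}$. There are $L>0$ and bounded continuous maps $J^\pm:\Sigma^\pm\to\mathbb R^{l\times m}$ such that:

(a) For either sign and all $\xi,\eta\in\Sigma^\pm$,
$$|\psi(\eta)-\psi(\xi)-J^\pm(\xi)(\eta-\xi)|\le L|\kappa(\eta)-\kappa(\xi)|\,|\eta-\xi|.$$

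(b) $\operatorname{dist}(\xi,\Sigma)\le L|g(\xi)|$ whenever $|g(\xi)|\le1/L$.

For branches with Lipschitz derivatives on $\mathbb R^m$ one can take $\kappa=\mathrm{id}$. Other choices allow unbounded solutions.

**Assumption 2.2.** Let $\bar v\in L^p(\Omega)^m$ and $\gamma=g(\bar v)$. There are $\alpha\in(0,1]$ and $K\ge1$ such that:

(a) The functions $\gamma$ and $\kappa(\bar v)$ belong to $C^{0,\alpha}(\bar\Omega)$, with seminorms at most $K$.

(b) With $\Gamma=\{x\in\bar\Omega:\gamma(x)=0\}$, we have $|\gamma|\ge K^{-1}\min\{1,\operatorname{dist}(\cdot,\Gamma)\}$.

(c) For each $x_0\in\Gamma$ there are a unit vector $\nu$ and a function $\phi(t)=\lambda^+t_+-\lambda^-t_-$, with $\lambda^\pm\in[1/K,K]$, such that
$$|\gamma(x)-\phi(\nu\cdot(x-x_0))|\le K|x-x_0|^{1+\alpha}\qquad(x\in\bar\Omega).$$

The interface $\Gamma$ may be empty and may meet $\partial\Omega$. The algorithm does not know $\Gamma$, $\nu$ or $\lambda^\pm$.

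**Example 2.3 (Complementarity).** The function $\psi(\xi)=\min\{\xi_1,\xi_2\}$ satisfies Assumption 2.1 with $g=\xi_1-\xi_2$ and $\kappa=0$.

**Example 2.4 (Elastoplasticity).** Let either $D=\nabla$ and $E=\mathbb R^{N\times n}$, or let $D$ be the symmetric gradient, $N=n$, and $E$ the space of symmetric matrices. Let $\Pi\ne0$ be an orthogonal projection on $E$. Let $\mathbb C$ be symmetric and $\omega>0$, with $\mathbb C-\omega\Pi$ positive definite. Define
$$\psi(\xi)=\mathbb C\xi-\omega\,(|\Pi\xi|-1)_+\frac{\Pi\xi}{|\Pi\xi|}.\tag{2.1}$$
If $\Pi$ is the deviator and $\mathbb C$ is isotropic, this is the static von Mises law with linear hardening [8], with the yield strain scaled to one. The case $N=1$ includes antiplane shear.

Take $g(\xi)=\min\{|\Pi\xi|-1,1\}$ and $\kappa(\xi)=\Pi\xi/\max\{1,|\Pi\xi|^2\}$, and let $J^\pm$ be the derivatives of the two branches. Only 2.1(a) on $\Sigma^+$ needs proof. Let $\lambda=|\Pi\eta|/|\Pi\xi|$, and let $\varphi$ be the angle between $\Pi\xi$ and $\Pi\eta$. The remainder has the two orthogonal components $\omega(\cos\varphi-1)$ and $\omega(1-\lambda)\sin\varphi$, whereas
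$$|\kappa(\eta)-\kappa(\xi)|\,|\Pi\eta-\Pi\xi|=(1-\lambda)^2/\lambda+2(1-\cos\varphi).$$
The estimate follows from Young's inequality if $\lambda\le2$, and from $\lambda-1\le2(\lambda-1)^2/\lambda$ otherwise. With this $\kappa$, Assumption 2.2 permits corner singularities at which $|\Pi\bar v|\to\infty$.

## 3. A smoothing step by extrapolation

For $x\in\Omega$ and $\theta>0$, put $H_\theta(x)=\{h\in B_\theta:x+h\in\Omega,\ x+2h\in\Omega\}$ and
$$S_\theta w(x)=\frac1{|H_\theta(x)|}\int_{H_\theta(x)}\big(2w(x+h)-w(x+2h)\big)\,dh.$$
The interior cone condition gives $|H_\theta(x)|\ge c\theta^n$ for $\theta\le1$. Hence
$$|S_\theta w(x)|^p\le C\theta^{-n}\int_{\Omega\cap B_{2\theta}(x)}|w|^p.\tag{3.1}$$

**Definition 3.1 (Filter).** Fix $a\in(0,1]$ and $\Lambda\ge1$. Given $v\in L^p(\Omega)^m$ and $\varepsilon>0$, set
$$\theta_j=2^{-j}\varepsilon^{p/(p+pa+n)},\qquad t_j=\Lambda\theta_j^{1+a},\qquad\tau=\Lambda\theta_0^a.$$
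Let $j_*\ge0$ be the first index with $\theta_{j_*}\le\varepsilon$. Define $(z,M)=\mathcal S_\varepsilon(v)$ at each $x\in\Omega$ as follows.

1. Put $w_j=S_{\theta_j}g(v)$. Let $\sigma(x)$ be the sign of $w_j(x)$ for the first $j\le j_*$ with $|w_j(x)|>t_j$. If there is no such index, put $\sigma(x)=+1$.
2. Let $\hat\kappa(x)$ be the mean of $\kappa(v)$ over $\Omega\cap B_{\theta_0}(x)$. Let $z(x)$ be a point nearest to $v(x)$ in
$$\mathcal C(x)=\{\xi\in\Sigma^{\sigma(x)}:|\kappa(\xi)-\hat\kappa(x)|\le\tau\}.$$
If this set is empty, put $z(x)=v(x)$ and reset $\sigma(x)$ so that $v(x)\in\Sigma^{\sigma(x)}$.
3. Put $M(x)=J^{\sigma(x)}(z(x))$.

The nearest point can be selected measurably [17], and any such selection is allowed. As $\varepsilon\to0$, the filter uses $O(\log(1/\varepsilon))$ averaging operators.

**Lemma 3.2.** *Under Assumption 2.2 there are $c_0,C_0,C>0$ such that, for all sufficiently small $\theta$:*

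*(a) $\operatorname{sign}(\gamma)\,S_\theta\gamma\ge c_0|\gamma|-C_0\theta^{1+\alpha}$ on $\Omega\setminus\Gamma$.*

*(b) $|\{x\in\Omega\cap B_{2\theta}(x'):|\gamma(x)|\le t\}|\le C(t+\theta^{1+\alpha})\theta^{n-1}$ for all $x'$ and $t>0$.*

*Proof.* (a) Let $d=\operatorname{dist}(x,\Gamma)$. Suppose first that $d<d_0$, where $d_0\le1$ will be chosen small. Take a nearest point $x_0\in\Gamma$, with its $\nu$ and $\phi$, and put $t=\nu\cdot(x-x_0)$. Then
$$|\gamma(x)-\phi(t)|\le Kd^{1+\alpha}\le K^2d_0^\alpha|\gamma(x)|.$$
Thus $t$ has the sign of $\gamma(x)$, and $|t|\ge|\gamma(x)|/(2K)$. By homogeneity, for every $b\in\mathbb R$,
$$2\phi(t+b)-\phi(t+2b)=\phi\big((t+2b)+t\big)-\phi(t+2b).\tag{3.2}$$
Since $\phi'\ge1/K$, this number has the sign of $t$ and modulus at least $|t|/K$. Take $b=\nu\cdot h$ and average over $H_\theta(x)$. Replacing $\phi$ by $\gamma$ causes an error of at most
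$$3K(d+2\theta)^{1+\alpha}\le Cd_0^\alpha|\gamma(x)|+C\theta^{1+\alpha}.$$
This proves (a) for $d<d_0$ if $d_0$ is small. For $d\ge d_0$ and small $\theta$, we have $|S_\theta\gamma-\gamma|\le C\theta^\alpha\le|\gamma|/2$ at $x$.

(b) We may assume that $t\le\theta$ and that the set is nonempty. By 2.2(b), it lies in $B_{(K+4)\theta}(x_0)$ for some $x_0\in\Gamma$. By 2.2(c), it also lies in the slab $|\nu\cdot(x-x_0)|\le C(t+\theta^{1+\alpha})$. ∎

We call $(a,\Lambda)$ *admissible* if $a<\alpha$, or if $a=\alpha$ and $\Lambda\ge\max\{C_0,4K\}$. The choice $a<\alpha$, $\Lambda=1$ requires no knowledge of the constants.

## 4. Semismoothness without a norm gap

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, let $(a,\Lambda)$ be admissible, and put*
$$\beta=\frac{a}{p+pa+n}.$$
*For every $K_1>0$ there are $C,\bar\varepsilon>0$ with the following property. If $0<\varepsilon\le\bar\varepsilon$ and $\|v-\bar v\|_p\le K_1\varepsilon$, then $(z,M)=\mathcal S_\varepsilon(v)$ satisfies*
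$$\|z-\bar v\|_p\le C\varepsilon,\qquad\|\psi(\bar v)-\psi(z)-M(\bar v-z)\|_p\le C\varepsilon^{1+\beta}.$$

### 4.1. Proof of Theorem 4.1

The choice of $\theta_0$ gives
$$\varepsilon\theta_0^{-n/p}=\theta_0^{1+a},\qquad\theta_0^{a/p}=\varepsilon^\beta.\tag{4.1}$$
For small $\varepsilon$, admissibility gives $C_0\theta_j^{1+\alpha}\le t_j$ for all $j$, and $K\theta_0^\alpha\le\tau/4$.

*Step 1: Wrong decisions.* Let $\sigma$ be as in part 1 of Definition 3.1, and put $\Omega_w=\{\sigma\gamma<0\}$. We claim that
$$|\gamma|\le Ct_0\ \text{ on }\Omega_w,\qquad\|\gamma\mathbf 1_{\Omega_w}\|_p\le C\varepsilon^{1+\beta}.\tag{4.2}$$
Put $\eta=g(v)-\gamma$, so that $\|\eta\|_p\le C\varepsilon$. Let $x\in\Omega_w$. The two signs are treated alike, so assume $\gamma(x)>0$. At $x$, Lemma 3.2(a) gives
$$w_j\ge c_0\gamma-t_j+S_{\theta_j}\eta.$$
Suppose that $c_0\gamma(x)\ge4t_{j_*}$, and let $i\le j_*$ be the first index with $c_0\gamma(x)\ge4t_i$. If the sign was decided at some $j\le i$, then $w_j<-t_j$, and hence $S_{\theta_j}\eta<-c_0\gamma$. Otherwise $|w_i|\le t_i$, and hence $S_{\theta_i}\eta\le-c_0\gamma/2$. In both cases
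$$c_0|\gamma(x)|\le2|S_{\theta_j}\eta(x)|\quad\text{for some }j\le i.$$
For this $j$ we also have $|\gamma(x)|\le Ct_j$. If $j\ge1$, this follows from the minimality of $i$. If $j=0$, it follows from (3.1) and (4.1).

At the remaining points of $\Omega_w$ we have $|\gamma|\le Ct_{j_*}$. This proves the first claim in (4.2). By (3.1), Fubini's theorem and Lemma 3.2(b),
$$\int_{\Omega_w}|\gamma|^p\le Ct_{j_*}^p+C\sum_j\int_{\{|\gamma|\le Ct_j\}}|S_{\theta_j}\eta|^p\le Ct_{j_*}^p+C\|\eta\|_p^p\sum_j\frac{t_j}{\theta_j}.$$
Here $t_{j_*}\le\Lambda\varepsilon^{1+a}$, and the last sum is at most $C\theta_0^a=C\varepsilon^{p\beta}$. This proves (4.2).

*Step 2: The linearization point.* For $x\notin\Omega_w$ put $\xi=\bar v(x)$. For $x\in\Omega_w$ let $\xi$ be a point of $\Sigma$ nearest to $\bar v(x)$. In both cases $\xi\in\Sigma^{\sigma(x)}$. By 2.1(b) and (4.2),
$$|\xi-\bar v|\le L|\gamma|\mathbf 1_{\Omega_w}\le Ct_0=C\theta_0\tau.$$
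By 2.2(a) and Hölder's inequality,
$$|\hat\kappa-\kappa(\bar v)|\le K\theta_0^\alpha+C\varepsilon\theta_0^{-n/p}\le\tau/4+C\theta_0\tau.$$
For small $\varepsilon$ we therefore have $\xi\in\mathcal C(x)$, and no sign is reset. It follows that $|\kappa(z)-\kappa(\xi)|\le2\tau$ and
$$|z-\xi|\le2|v-\xi|\le2|v-\bar v|+2L|\gamma|\mathbf 1_{\Omega_w}.$$
This gives the bound for $z-\bar v$. Applying 2.1(a) to $z$ and $\xi$, and then replacing $\xi$ by $\bar v$, we obtain
$$|\psi(\bar v)-\psi(z)-M(\bar v-z)|\le C\tau|v-\bar v|+C|\gamma|\mathbf 1_{\Omega_w}.$$
Since $\tau\le\Lambda\varepsilon^\beta$, the theorem follows from (4.2). ∎

### 4.2. Sharpness

Let $\Omega=(-1,1)^n$, $\psi(t)=t_+$, $g(t)=t$ and $\kappa=0$. For $0\le\alpha\le1$, let $\mathcal K_\alpha$ consist of the functions $x_1+b(x)$ with $b\in C_c^\infty(\Omega)$, $|\nabla b|\le1/2$ and $|\nabla b(x)-\nabla b(x')|\le|x-x'|^\alpha$. For $\alpha>0$ they satisfy Assumption 2.2 with a common $K$.

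**Theorem 4.2.** *There is $c>0$ such that, for all small $\varepsilon$ and every affine map $\mathcal A:L^p(\Omega)\to L^p(\Omega)$, some $\bar v\in\mathcal K_\alpha$ satisfies*
$$\|\bar v-x_1\|_p\le\varepsilon,\qquad\|\psi(\bar v)-\mathcal A\bar v\|_p\ge c\,\varepsilon^{1+\alpha/(p+p\alpha+n)}.$$

*Proof.* Define $\theta$ by $\theta^{1+\alpha+n/p}=\varepsilon$, and put $b(x)=\theta^{1+\alpha}\chi(x/\theta)$. Here $0\le\chi\in C_c^\infty(B_1)$ is a fixed function that is small in $C^2$ and equals a positive constant on $B_{1/2}$. Then $\|b\|_p\le\varepsilon$, and $x_1$ and $x_1\pm b$ lie in $\mathcal K_\alpha$. The second difference of $\mathcal A$ at these three functions vanishes, whereas
$$\psi(x_1+b)+\psi(x_1-b)-2\psi(x_1)=(b-|x_1|)_+.$$
The $p$th power of the norm of this function is at least $c\theta^{(1+\alpha)(p+1)+n-1}=c\varepsilon^p\theta^\alpha$. Hence one of the three functions has the stated property. ∎

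Thus no rule that builds an affine model from $v$ and $\varepsilon$ alone improves the order of Theorem 4.1 with $a=\alpha$. The case $\alpha=0$ shows that Lipschitz bounds and linear growth alone give no uniform gain.

## 5. Semismooth Newton method

Let $\bar y$ solve (1.2), and put $\bar v=F(\bar y)$. We impose the following regularity condition.

**Assumption 5.1.** The maps $F$ and $G$ have Lipschitz continuous Fréchet derivatives near $\bar y$. Moreover, for all $y$ near $\bar y$:

(a) The operators $TMF'(y)+G'(y):Y\to Y_1$ have uniformly bounded inverses. Here $M=J^\sigma(z)$, where $\sigma$ is measurable, $z(x)\in\Sigma^{\sigma(x)}$, and $z$ is near $\bar v$ in $L^p$.

(b) $\|y-\bar y\|_Y\le C\|\Psi(y)\|_{Y_1}$.

**Algorithm 5.2 (Filtered Newton method).**

0. Choose $y_0\in Y$ and $(a,\Lambda)$. Set $k=0$.
1. Compute $\varepsilon_k=\|\Psi(y_k)\|_{Y_1}$. Stop if it is zero.
2. Compute $(z_k,M_k)=\mathcal S_{\varepsilon_k}(F(y_k))$.
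3. Solve
$$\big(TM_kF'(y_k)+G'(y_k)\big)s_k=-T\big[\psi(z_k)+M_k(F(y_k)-z_k)\big]-G(y_k).$$
4. Put $y_{k+1}=y_k+s_k$, increase $k$, and return to Step 1.

**Theorem 5.3.** *Let Assumptions 2.1, 2.2 and 5.1 hold, and let $(a,\Lambda)$ be admissible. If $y_0$ is sufficiently close to $\bar y$ in $Y$, then Algorithm 5.2 is well defined. It terminates at $\bar y$ or converges to $\bar y$, and*
$$\|y_{k+1}-\bar y\|_Y\le C\|y_k-\bar y\|_Y^{1+\beta}.$$

*Proof.* Put $d_k=y_k-\bar y$. Near $\bar y$, the numbers $\varepsilon_k$ and $\|d_k\|_Y$ are comparable. Hence Theorem 4.1 applies to $v=F(y_k)$, and the operator $H_k$ in Step 3 has a uniformly bounded inverse. Since $\Psi(\bar y)=0$,
$$\begin{aligned}H_kd_{k+1}={}&T\big[\psi(\bar v)-\psi(z_k)-M_k(\bar v-z_k)\big]\\&+TM_k\big[\bar v-F(y_k)+F'(y_k)d_k\big]+\big[G(\bar y)-G(y_k)+G'(y_k)d_k\big].\end{aligned}$$
The first term is $O(\|d_k\|_Y^{1+\beta})$ and the others are $O(\|d_k\|_Y^2)$. The claim follows by induction. ∎

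**Example 5.4 (Complementarity problems).** Consider $\min\{y,Z(y)\}=0$, where $Z:L^2\to L^2$ is strongly monotone and has a locally Lipschitz derivative. The Newton operators have the form $\mathbf 1_A+\mathbf 1_{\Omega\setminus A}Z'(y)$, and they are uniformly invertible by the Lax–Milgram lemma. Condition 5.1(b) is the usual error bound for strongly monotone problems. Under Assumption 2.2, Theorem 5.3 therefore applies without any smoothing property of $Z$.

### 5.1. Global convergence and discretization in elastoplasticity

Let $\psi$ be given by (2.1), and let $p=2$. Let $V\subset H^1(\Omega)^N$ be a closed subspace on which $\|u\|_V=\|Du\|_2$ is an equivalent norm. For $f\in V^*$ put
$$\langle\Psi(u),w\rangle=\int_\Omega\psi(Du)\cdot Dw-\langle f,w\rangle.$$
Let $\mu$ be the smallest eigenvalue of $\mathbb C-\omega\Pi$, and let $\bar\mu$ be the largest eigenvalue of $\mathbb C$. Denote by $\mathcal M$ the set of symmetric endomorphisms of $E$ with spectrum in $[\mu,\bar\mu]$. All $J^\pm(\xi)$ lie in $\mathcal M$. Thus $\Psi$ is strongly monotone and Lipschitz continuous, and it has a unique zero $\bar u$.

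Let $V_h\subset V$ be any closed subspace, possibly $V$ itself. Given $u_k\in V_h$, put $\varepsilon_k=\|\Psi(u_k)\|_{V_h^*}$, and stop if this is zero. Otherwise compute $(z,M)=\mathcal S_{\varepsilon_k}(Du_k)$ and find $\hat u\in V_h$ with
$$\int_\Omega\big(\psi(z)+M(D\hat u-z)\big)\cdot Dw=\langle f,w\rangle\qquad(w\in V_h).\tag{5.1}$$
This problem is always uniquely solvable, because $|\psi(z)-Mz|\le\omega$. Also compute Zarantonello's step [20], $\tilde u=u_k-\mu\bar\mu^{-2}R_h\Psi(u_k)$, where $R_h:V_h^*\to V_h$ is the Riesz map. Let $u_{k+1}$ be whichever of $\hat u$ and $\tilde u$ has the smaller residual.

**Theorem 5.5.** *Let $D\bar u$ satisfy Assumption 2.2, and let $(a,\Lambda)$ be admissible. Put $\delta_h=\operatorname{dist}(\bar u,V_h)$. There is $C_*$, independent of $V_h$, $u_0$ and $k$, such that*
$$\varepsilon_{k+1}\le\min\Big\{\sqrt{1-\mu^2/\bar\mu^2}\;\varepsilon_k,\ \ C_*\big(\varepsilon_k^{1+\beta}+\delta_h\big)\Big\}.$$
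*For $V_h=V$, the iteration converges from every starting point with q-order $1+\beta$. For every $V_h$, starting from $u_0=0$, a residual $\varepsilon\in(0,1/3)$ with $\varepsilon\ge2C_*\delta_h$ is reached within $C+\log\log(1/\varepsilon)/\log(1+\beta)$ iterations, where $C$ is independent of $V_h$.*

*Proof.* Expand $\|\Psi(u_k)+(\Psi(\tilde u)-\Psi(u_k))\|_{V_h^*}^2$. Strong monotonicity and Lipschitz continuity give the first bound. For large $C_*$, this implies the second bound unless $\delta_h\le\varepsilon_k\le\bar\varepsilon$.

In that range, Céa's lemma gives $\|u_k-\bar u\|_V\le(\varepsilon_k+\bar\mu\delta_h)/\mu\le K_1\varepsilon_k$ with $K_1=(1+\bar\mu)/\mu$. Let $u^+$ solve (5.1) in $V$. Theorem 4.1 yields $\|u^+-\bar u\|_V\le C\varepsilon_k^{1+\beta}$. Since $\hat u$ is the Galerkin approximation of $u^+$, we obtain $\|\hat u-\bar u\|_V\le C(\varepsilon_k^{1+\beta}+\delta_h)$, and the second bound follows.

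Finally, $\varepsilon_{k+1}\le2C_*\varepsilon_k^{1+\beta}$ as long as $\varepsilon_{k+1}>2C_*\delta_h$. Together with the first bound, this gives the iteration count. ∎

**Example 5.6 (The filter cannot be omitted from Algorithm 5.2).** Let $N=1$, $\Omega=B_2\subset\mathbb R^2$, $V=H_0^1(\Omega)$, $\mathbb C=\Pi=I$, $f=2$ and $1/2<\omega<1$. Then $\psi(\nabla\bar u)=-x$. Assumption 2.2 holds with $\alpha=1$: the interface is the unit circle, and the slopes are $1$ and $1/(1-\omega)$.

For $\nabla u=-t(|x|)x/|x|$, the unfiltered method is the scalar Newton method for $\psi(t)=|x|$. Where $|x|<2\omega-1$, it interchanges the two values $(|x|\pm\omega)/(1-\omega)$. Use one of these values on a small disc and the exact value elsewhere. This gives 2-cycles arbitrarily close to $\bar u$ in $V$.

## 6. Regularity of the elastic–plastic interface

We keep the law (2.1). Let $\Omega$ be smooth, $V=H_0^1(\Omega)^N$, $0<s\le1$ and $\alpha=s/(2n+4)$.

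**Definition 6.1.** A load $f\in C^{0,s}(\bar\Omega)^N$ is *regular* if its solution $\bar u$ belongs to $C^{1,\alpha}(\bar\Omega)^N$, the set $\Gamma=\{D\bar u\in\Sigma\}$ does not meet $\partial\Omega$, and every $x_0\in\Gamma$ is *flat* in the following sense. Along some sequence $r\to0$, the quotients
$$\big(D\bar u(x_0+r\,\cdot)-D\bar u(x_0)\big)/r$$
converge in $L^2(B_1)$ to a positively 1-homogeneous function $\eta$. Moreover, $\Pi D\bar u(x_0)\cdot\eta$ is positive on one side of a hyperplane through $0$ and negative on the other.

Flatness involves no rate and no uniformity in $x_0$.

**Theorem 6.2.** *(a) If $f$ is regular, then $D\bar u$ satisfies Assumption 2.2. In particular, Theorem 5.5 applies with $\Lambda=1$ and any $0<a<s/(2n+4)$.*

*(b) The set of regular loads is open in $C^{0,s}(\bar\Omega)^N$ and dense in $H^{-1}(\Omega)^N$.*

The proof is given in Section 6.3.

### 6.1. Profiles and laminates

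Write $b\odot\zeta=D\big((\zeta\cdot x)b\big)\in E$ for $b\in\mathbb R^N$ and $\zeta\in\mathbb R^n$. If $A\in\mathcal M$ and $\zeta\ne0$, the map $b\mapsto[A(b\odot\zeta)]\zeta$ is positive definite.

Let $\xi_0\in\Sigma$ and $\mathbf n=\Pi\xi_0$. Put $\mathbb C_{\mathbf n}=\mathbb C-\omega\,\mathbf n\otimes\mathbf n\in\mathcal M$ and $\psi_{\mathbf n}(\eta)=\mathbb C\eta-\omega(\mathbf n\cdot\eta)_+\mathbf n$. Then
$$\begin{aligned}|\Pi(\xi_0+\eta)|-1&=\mathbf n\cdot\eta+O(|\eta|^2),\\\psi(\xi_0+\eta)&=\psi(\xi_0)+\psi_{\mathbf n}(\eta)+O(|\eta|^2).\end{aligned}\tag{6.1}$$
For $\zeta\ne0$, define the smooth function $b=b(\mathbf n,\zeta)$ by $[\mathbb C_{\mathbf n}(b\odot\zeta)-\omega\mathbf n]\zeta=0$. Multiplying by $b$ shows that $\vartheta=\mathbf n\cdot(b\odot\zeta)\ge0$. The function $\vartheta$ is bounded, since it is 0-homogeneous in $\zeta$.

Let $P$ be an $\mathbb R^N$-valued polynomial of degree at most two. Put $\ell=\mathbf n\cdot DP$, and assume $\zeta=\nabla\ell\ne0$. Define
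$$U[P]=P+\tfrac12\ell_+^2\,b(\mathbf n,\zeta).$$
Then $DU[P]=DP+\ell_+\,b\odot\zeta$ and $\psi_{\mathbf n}(DU[P])=\mathbb CDP+\ell_+[\mathbb C_{\mathbf n}(b\odot\zeta)-\omega\mathbf n]$. Consequently
$$\mathbf n\cdot DU[P]=\ell+\vartheta\ell_+,\qquad\operatorname{div}\psi_{\mathbf n}(DU[P])=\operatorname{div}\mathbb CDP=\text{const}.\tag{6.2}$$

A *profile* with center $x_0$ is a function $X(x)=\xi_0+DU[Q](x-x_0)$, where $Q$ is a homogeneous quadratic polynomial. It is a *$K$-profile* if $|Q|\le K$ and $|\zeta|\ge1/K$, where $|Q|$ is a fixed norm of the coefficients.

A *laminate* is a function $\mathbb A:\mathbb R^n\to\mathcal M$ that is constant on each side of a hyperplane $\{\nu\cdot y=0\}$. An *$\mathbb A$-quadratic* is a continuous function $W$ that is a polynomial of degree at most two on each side and for which the distribution $\operatorname{div}\mathbb ADW$ is constant. We use two facts.

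**(F1)** Let $w\in H^1(B_1)^N$, and let $\operatorname{div}\mathbb ADw=h$ be constant. Then $w$ is $C^3$ on each closed half of $B_{1/2}$, with norm at most $C(\|w\|_{H^1}+|h|)$, uniformly in $\mathbb A$. This is the classical estimate for flat laminates, obtained by tangential differentiation [4, 14]. The two second-order Taylor polynomials of $w$ at $0$ form an $\mathbb A$-quadratic.

**(F2)** An $\mathbb A$-quadratic $W$ that vanishes on one side vanishes identically. Indeed, continuity gives $W=(\nu\cdot y)w_1(y)$ on the other side, with $w_1$ affine. Continuity of the normal flux forces $w_1=0$ on the hyperplane. Thus $W=(\nu\cdot y)^2w_2$ there, and the equation gives $w_2=0$.

Denote by $\|w\|_{x,r}$ the root mean square of $w$ over $B_r(x)$.

**Lemma 6.3.** *There is $C_1$, and for each $\rho\in(0,1/4]$ there is $\delta_0>0$, with the following property. Let $\mathbb A$ be a laminate, $A:B_1\to\mathcal M$ measurable, $w\in H^1(B_1)^N$ and $h\in\mathbb R^N$. Suppose that*
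$$\|Dw\|_{0,1}\le1,\qquad\|A-\mathbb A\|_{L^1(B_1)}+\|\operatorname{div}ADw-h\|_{H^{-1}(B_1)}\le\delta_0.$$
*Then some $\mathbb A$-quadratic $W$, with coefficients bounded by $C_1$, satisfies $\|Dw-DW\|_{0,2\rho}\le C_1\rho^2$.*

*Proof.* After subtracting an element of $\ker D$, the inequalities of Korn and Poincaré bound $w$ in $H^1$. The hypothesis also bounds $h$. Let $\tilde w\in w+H_0^1$ solve $\operatorname{div}\mathbb AD\tilde w=h$. By (F1), it suffices to show that $\|D(w-\tilde w)\|_{L^2(B_{1/2})}\to0$ uniformly as $\delta_0\to0$.

Take any sequence of data with $\delta_0\to0$. Along a subsequence, $A_k$ and $\mathbb A_k$ converge a.e. to the same limit, $h_k$ converges, and $w_k$ and $\tilde w_k$ converge weakly. The two weak limits solve the same equation with the same boundary values, so they equal one function $w_\infty$.

Let $\chi\ge0$ be a cutoff function equal to one on $B_{1/2}$. Test the equation of $w_k$ with $\chi(w_k-w_\infty)$. Rellich's theorem and the strong convergence of $A_kDw_\infty$ give
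$$\int\chi\,A_kD(w_k-w_\infty)\cdot D(w_k-w_\infty)\to0.$$
The same argument applies to $\tilde w_k$. ∎

### 6.2. Improvement of flatness

In this subsection, $u$ is any $H^1$ solution of (1.1) on the ball under consideration, and $\|f\|_{C^{0,s}}\le K$. Constants depend only on $K$, $s$, the dimensions and the law. We use the identity $\psi(\eta)-\psi(\xi)=A(\eta-\xi)$, where the *secant* $A\in\mathcal M$ is the mean of $\psi'$ on $[\xi,\eta]$, with $\psi'=\mathbb C$ on $\Sigma$.

**Lemma 6.4.** *There are $\delta_1,C>0$ such that the following holds. If*
$$\|Du-\xi\|_{x,r}+r\le e\le\delta_1\min\{1,\operatorname{dist}(\xi,\Sigma)\},$$
*then $x$ is a Lebesgue point of $Du$, and*
$$|Du(x)-\xi|\le Ce,\qquad\|Du-Du(x)\|_{x,r'}\le Ce\,(r'/r)^{1/2}\quad(r'\le r).$$

*Proof.* Define $w$ by $Dw(y)=(Du(x+ry)-\xi)/e$, and let $A$ be the secant between $\xi$ and $Du$. Then $\operatorname{div}ADw=-(r/e)f(x+r\,\cdot)$, which is constant up to $O(r^s)$. Outside the set $\{|Dw|>\delta_1^{-1/2}\}$, which has measure $O(\delta_1)$, we have $A=\psi'(\xi)+O(\delta_1^{1/2})$.

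For given $\rho$ and small $\delta_1$, Lemma 6.3 applies with the constant laminate $\psi'(\xi)$. By (F2), $W$ is a single polynomial. With $\xi'=\xi+eDW(0)$ we obtain $|\xi'-\xi|\le Ce$ and
$$\|Du-\xi'\|_{x,\rho r}+\rho r\le C\rho e\le\rho^{1/2}e,$$
provided that $\rho$ was fixed small enough. For small $\delta_1$, the triple $(\xi',\rho r,\rho^{1/2}e)$ satisfies the hypothesis again. Iterating and summing the geometric series proves the lemma. ∎

For a profile $X$ with center $x_0$, define the *excess*
$$\mathcal E(X,r)=r^{-1}\|Du-X\|_{x_0,r}+r^{s/2}.$$
The next lemma improves the profile while following a prescribed point $x$.

**Lemma 6.5.** *There are $\rho\in(0,1/4]$ and $\delta_2,C>0$ such that the following holds. Let $X$ be a $K$-profile with $\mathcal E(X,r)\le e\le\delta_2$, and let $|x-x_0|\le\rho r/4$. Then there is a profile $X'$ with*
$$\mathcal E(X',\rho r)\le\rho^{s/4}e,\qquad|Q'-Q|+|\zeta'-\zeta|\le Ce,\qquad|X'-X|\le Ce\,(r+|\cdot-x_0|).$$
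*Its center satisfies $|x-x_0'|\le\rho r/2$ and $|\zeta'\cdot(x-x_0')|\ge\frac12|\zeta'||x-x_0'|$.*

*Proof.* Note that $r\le r^s\le e^2$. We use the variable $y\in B_1$ corresponding to $x_0+ry$.

*Linearization.* Write $Du-X=re\,Dw(y)$, so that $\|Dw\|_{0,1}\le1$. Let $A$ be the secant between $X$ and $Du$. By (1.1), (6.1) and (6.2), $\operatorname{div}ADw$ differs from a constant by $O(r^s/e)=O(e)$ in $H^{-1}$.

Let $\mathbb A$ equal $\mathbb C$ on $\{\zeta\cdot y<0\}$ and $\mathbb C_{\mathbf n}$ on $\{\zeta\cdot y>0\}$. The set
$$\{|\zeta\cdot y|\le e^{1/4}\}\cup\{|Dw|\ge e^{-1/2}\}$$
has measure $O(e^{1/4})$. Outside this set, (6.1) and (6.2) show that $g$ has the sign of $\zeta\cdot y$ on the whole segment $[X,Du]$. Hence $A=\mathbb A+O(r)$ there. For given $\rho$ and small $e$, Lemma 6.3 provides an $\mathbb A$-quadratic $W$.

*Correction of the profile.* Let $q$ be the polynomial that equals $W$ on $\{\zeta\cdot y<0\}$, and let $\dot U$ be the derivative of $U[Q+tq]$ at $t=0$. This function is continuous and piecewise quadratic, and it equals $q$ on that side. Differentiating (6.2), by dominated convergence, shows that $\operatorname{div}\mathbb AD\dot U$ is constant. By (F2), $\dot U=W$.

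Put $P=Q+eq$. The remainder $DU[P]-DU[Q]-eDW$ is $O(e)$ on a slab $|\zeta\cdot y|\le Ce$ and $O(e^2)$ elsewhere in $B_1$. Therefore, in the variable $y$,
$$\big\|r^{-1}(Du-\xi_0)-DU[P]\big\|_{0,2\rho}\le C_1\rho^2e+C\rho^{-n/2}e^{3/2}.\tag{6.3}$$

*Recentering.* Let $y'$ be the orthogonal projection of $(x-x_0)/r$ onto the hyperplane $\{\mathbf n\cdot DP=0\}$, and put $x_0'=x_0+ry'$. This hyperplane passes within $Ce$ of the origin, so $|x-x_0'|\le\rho r/2$ for small $e$.

By (6.1), the point $\xi_0+rDP(y')$ lies within $Cr^2$ of some $\xi_0'\in\Sigma$. Let $Q'$ be the homogeneous quadratic part of $P$, and let $X'$ be the profile given by $(x_0',\xi_0',Q')$. Since $\Pi\xi_0'=\mathbf n+O(r)$, we have $\zeta'=\nabla(\mathbf n\cdot DP)+O(r)$ and
$$X'(x_0+ry)=\xi_0+rDU[P](y)+O\big(r^2(1+|y|)\big)\qquad(y\in\mathbb R^n).$$
Together with $|DU[P]-DU[Q]|\le Ce(1+|y|)$, this proves all claims except the first. Since $B_\rho(y')\subset B_{2\rho}$, (6.3) gives
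$$\mathcal E(X',\rho r)\le(2^{n/2}C_1\rho+\rho^{s/2})\,e+C_\rho e^{3/2}.$$
Choose first $\rho$ and then $\delta_2$ small. ∎

**Theorem 6.6 ($\varepsilon$-regularity).** *There are $\delta,c_1,C>0$ such that the following holds. Let $X$ be a $K$-profile with $e=\mathcal E(X,r)\le\delta$, and let $|x-x_0|\le c_1r$. Then $x$ is a Lebesgue point of $Du$, and:*

*(a) $|Du(x)-X(x)|\le Cre^{2/(n+2)}$, and $\|Du-Du(x)\|_{x,r'}\le C\sqrt{r'}$ for $r'\le r/2$.*

*(b) If $Du(x)\in\Sigma$, there is a $2K$-profile $X^x$ centered at $x$ such that $\mathcal E(X^x,r')\le Ce\,(r'/r)^{s/4}$ for $r'\le r/2$.*

*Proof.* Take $\rho$ from Lemma 6.5 for the constant $2K$. Put $c_1=\rho/4$, $r_k=\rho^kr$ and $e_k=\rho^{ks/4}e$. Starting from $X_0=X$, apply that lemma as long as the center $x_k$ of $X_k$ satisfies $|x-x_k|\le c_1r_k$. For small $\delta$, all $X_k$ are $2K$-profiles, because $\sum e_k\le C\delta$. Moreover,
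$$\mathcal E(X_k,r_k)\le e_k,\qquad|x-x_k|\le r_k/2,\qquad|X_j-X_k|\le Cr_ke_k\ \text{ on }B_{r_k}(x)\quad(j\ge k).\tag{6.4}$$

Suppose that the process never stops. Then $x_k\to x$, the values $X_k(x)$ converge to a point of $\Sigma$, and the $Q_k$ converge. Thus $X_k$ converges to a $2K$-profile $X^x$ centered at $x$. By (6.4), $\|Du-X^x\|_{x,r_k/2}\le Cr_ke_k$. This gives (a) and (b).

Suppose that the process stops at $k\ge1$. Then $|\zeta_k\cdot(x-x_k)|\ge cr_k$. By (6.1) and (6.2), $\operatorname{dist}(X_k(x),\Sigma)\ge cr_k$ for small $\delta$. Put $r_*=r_ke_k^{2/(n+2)}$. For $r_*\le r'\le r_k/2$,
$$\|Du-X_k(x)\|_{x,r'}\le(r_k/r')^{n/2}r_ke_k+Cr'\le Cr'.\tag{6.5}$$
Since $r_*/r_k$ is small, Lemma 6.4 applies on $B_{r_*}(x)$ and gives $|Du(x)-X_k(x)|\le Cr_*$. In particular $Du(x)\notin\Sigma$, so (b) is void. The first bound in (a) follows from (6.4). The second follows from Lemma 6.4 for $r'\le r_*$, from (6.5) for $r_*\le r'\le r_k/2$, and from (6.4) for larger $r'$. ∎

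### 6.3. Proof of Theorem 6.2

*Step 1: Flat limits are profiles.* Let $f_0$ be regular with solution $\bar u$. Let $\eta$ be the limit at $x_0\in\Gamma$, and put $\xi_0=D\bar u(x_0)$. By the inequalities of Korn and Poincaré, $\eta=DW$ for some $W\in H^1(B_1)^N$. Passing to the limit in (1.1) gives $\operatorname{div}\psi_{\mathbf n}(\eta)=-f_0(x_0)$.

The sign condition means that $\psi_{\mathbf n}(\eta)=\mathbb A\eta$ for a laminate $\mathbb A$. By (F1) and homogeneity, $\eta$ is linear on each side, so $W$ is an $\mathbb A$-quadratic. On the negative side it equals a homogeneous quadratic $Q$, modulo $\ker D$. The linear function $\mathbf n\cdot DQ$ is negative exactly on that side. By (F2), $\eta=DU[Q]$. Hence some profile $X$ centered at $x_0$ satisfies $\liminf_{r\to0}\mathcal E(X,r)=0$.

*Step 2: Perturbation of the load.* By compactness, $\Gamma$ is covered by finitely many balls $B_{c_1r/2}(x_0)$ with $B_r(x_0)\subset\Omega$ and $\mathcal E(X,r)<\delta$. Each ball has its own $K>\|f_0\|_{C^{0,s}}$ and the corresponding constants. Let $u$ be the solution for a load $f$ near $f_0$ in $C^{0,s}$; the case $f=f_0$ is included. Since $\|u-\bar u\|_V\le C\|f-f_0\|_\infty$, the finitely many strict inequalities persist.

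Choose $d>0$ so that $\Omega'=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)<2d\}$ is smooth and its closure misses $\Gamma$. Put $\Omega_d=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\ge d\}$. On $\Omega_d$ outside the covering balls, the continuous function $D\bar u$ stays away from $\Sigma$. For $f$ near $f_0$, Lemma 6.4 applies to $u$ at each of these points, with $\xi=D\bar u(x)$ and fixed small $e$ and $r$. Together with Theorem 6.6(a), this gives a uniform Campanato estimate. Thus $Du$ is bounded in $C^{0,1/2}(\Omega_d)$, and within $\Omega_d$ it meets $\Sigma$ only in the covering balls.

It follows that $u$ is bounded in $C^{1,1/2}$ on compact subsets of the interior of $\Omega_d$. For the symmetric gradient, this uses $\Delta u=2\operatorname{div}Du-\nabla\operatorname{tr}Du$ and Schauder estimates. Hence $u\to\bar u$ in $C^{1,\alpha}(\partial\Omega')$ as $f\to f_0$.

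The function $\psi$ is smooth near $D\bar u(\overline{\Omega'})$. The linearized Dirichlet problem on $\Omega'$ is invertible in $C^{1,\alpha}$, by the Lax–Milgram lemma and Schauder estimates for elliptic systems [6]. The implicit function theorem therefore gives a solution of (1.1) on $\Omega'$ that has the boundary values of $u$ and is $C^{1,\alpha}$-close to $\bar u$. By monotonicity it equals $u$. Thus $u\in C^{1,\alpha}(\bar\Omega)^N$, and its interface $\Gamma_u$ lies in the covering balls. In particular, 2.2(a) holds.

*Step 3: Expansion and growth.* Let $x\in\Gamma_u$. Theorem 6.6(b) gives $\mathcal E(X^x,r')\le C(r')^{s/4}$, uniformly in $x$. Apply Theorem 6.6(a), with the constant $2K$, to $X^x$ and a radius proportional to $|x'-x|$. For $x'$ near $x$, this yields
$$|Du(x')-X^x(x')|\le C|x'-x|^{1+\alpha}.$$
Hence $x$ is flat, which proves openness. By (6.1) and (6.2), Assumption 2.2(c) holds with $\lambda^-=|\zeta|$ and $\lambda^+=(1+\vartheta)|\zeta|$.

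To prove 2.2(b), it suffices by compactness to consider points $x'$ at a small distance $t>0$ from $\Gamma_u$. Let $x\in\Gamma_u$ be a nearest point, with normal $\nu$. If $|\nu\cdot(x'-x)|\le t/4$, then 2.2(c) shows that $\gamma$ has opposite signs at $x'\pm t\nu/2$. It would then have a zero within $t/2$ of $x'$, which is impossible. Thus $|\nu\cdot(x'-x)|>t/4$, and 2.2(c) gives $|\gamma(x')|\ge ct$. This proves (a).

*Step 4: Density.* By Sard's theorem and scaling, the functions $u_0\in C_c^\infty(\Omega)^N$ for which $1$ is a regular value of $|\Pi Du_0|^2$ are dense in $V$. Fix such a function. Put $\ell=|\Pi Du_0|-1$ and, near $\{\ell=0\}$, $\mathbf n=\Pi Du_0/|\Pi Du_0|$.

Choose $\Phi\in C^\infty[0,\infty)$ with bounded support such that $\Phi(t)=t^2/2$ near $0$ and $(\sup\vartheta)\,\Phi'(t)\ge-t/2$. For small $h>0$ define
$$u_h=u_0+h^2\,\Phi(\ell_+/h)\,b(\mathbf n,\nabla\ell).$$
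Then $u_h\in C^{1,1}$ is piecewise smooth, and $u_h\to u_0$ in $V$ as $h\to0$. The correction is confined to $0<\ell\le Ch$, where
$$|\Pi Du_h|-1\ge\mathbf n\cdot Du_h-1\ge\ell/2-C\ell^2>0.$$
The interface of $u_h$ is therefore $\{\ell=0\}$. At each of its points, the first-order expansion of $Du_h$ is a profile. By (6.2), the two one-sided limits of $f_h=-\operatorname{div}\psi(Du_h)$ agree there. Thus $f_h$ is Lipschitz continuous and regular. Since $u\mapsto-\operatorname{div}\psi(Du)$ is a homeomorphism from $V$ onto $V^*$, these loads are dense in $H^{-1}$. ∎

## 7. Conclusions and future work

For nonlinearities with two smooth branches, a nondegenerate interface can replace the smoothing property of the equation. The resulting Newton method is superlinearly convergent in a single norm and solves only linear equations. In elastoplasticity with linear hardening, the required expansion follows from flatness, and the regular loads form an open set.

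We have not proved that regular loads are dense in $C^{0,s}$. If the interface meets the boundary, Theorems 4.1, 5.3 and 5.5 remain valid, but Assumption 2.2 must be verified separately. Degenerate interface points and intersecting yield surfaces are not covered. Theorem 5.5 gives the mesh-independent superlinear rate only down to the discretization error, and it assumes exact evaluation of the averages and integrals.
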